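\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rc}{\mathfrak{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\dl}{\underline{d}}

\title{Online Semi-infinite Linear Programming in Random Order:\\ Optimal Guarantees without Constraint Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online linear programming with an arbitrary, possibly infinite, set of constraints. Zong and Jiang (2026) aggregate the constraints with $q$ basis functions and obtain regret $O(q\sqrt T)$ for stochastic input and $O(q\sqrt T\log T)$ in random order. Their guarantee covers only the aggregated constraints, and these may be violated. We show that the primal algorithm of Kesselheim et al.\ (2014), which satisfies all the original constraints exactly, has optimal guarantees in both models. For packing constraints of pseudo-dimension $V$ with budgets at least $B$, its competitive ratio is $1-O(\sqrt{V\log(eT/B)/B})$, and we prove a lower bound that matches in all three parameters. For arbitrary signed constraints with budgets proportional to $T$, its regret is at most a constant times the Rademacher complexity of the constraint class. This is optimal up to one logarithmic factor for every class that contains the constant column, so it determines when sublinear regret is possible. The upper bounds rest on a convex-order inequality for decisions made along a random permutation.

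\medskip\noindent\textbf{Keywords:} semi-infinite programming, online allocation, random permutation model, VC dimension, Rademacher complexity.
\end{abstract}

\section{Introduction}

In Online Semi-infinite Linear Programming (OSILP), $T$ requests arrive one at a time. Request $t$ offers a reward $r_t$ and uses an amount $a_t(i)$ of each resource $i$ in an index set $I$, which may be infinite. The decision maker must accept or reject it on arrival, and wants to collect as much reward as possible within the budgets. Three examples show why $I$ should be allowed to be infinite.

1. \textbf{Spectrum and spatial allocation}: a request occupies a frequency band or a disc in the plane, and every point has a capacity.

2. \textbf{Robust allocation}: a linear constraint must hold for every parameter in an uncertainty set.

3. \textbf{Continuous load profiles}: a request is a function of time or position, and the total load must stay below a given curve.

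The problem was formulated by Zong and Jiang (2026), who restrict the dual variable to the cone spanned by $q$ nonnegative basis functions. Their main theorem gives regret $O(q\sqrt T)$ and constraint violation $O(q^2\sqrt T)$ for i.i.d.\ input. A mirror descent variant, analyzed under a bounded-iterate assumption, has violation $O(\sqrt{qT})$ and also handles random order. In these results violation is measured only against the basis functions, and an original constraint can be exceeded by $T/2$ (Section~\ref{sec:measure}). We ask what can be achieved when every original constraint must hold.

\subsection{Main Results and Contributions}

Our upper bounds hold in the random permutation model, and hence for i.i.d.\ input. Decisions are binary and all constraints hold with probability one. The algorithm needs no basis and no knowledge of the constraint class.

1. \textbf{The optimal competitive ratio for packing constraints}: If the constraints have pseudo-dimension $V$ and the budgets are at least $B$, the best possible ratio is
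\[
1-\Theta\Big(\min\Big\{1,\sqrt{V\log(eT/B)/B}\Big\}\Big)
\]
(Theorems~\ref{thm:pack} and~\ref{thm:packlower}). This is the semi-infinite counterpart of the known ratio $1-\Theta(\sqrt{\log m/B})$ for $m$ constraints. Unlike that ratio, it must depend on the horizon.

2. \textbf{A regret bound for every constraint class}: For signed columns and budgets at least $T\dl$, the regret is at most $52\,\bar r\,\Rc_T/\dl$, where $\bar r$ bounds the rewards and $\Rc_T$ is the Rademacher complexity of the class (Theorem~\ref{thm:general}). If the columns lie in a $q$-dimensional function space, this is $O(\sqrt{qT})$.

3. \textbf{A lower bound for every constraint class}: For each class that contains the constant column, regret $\Omega(\Rc_T/\log(eT/\Rc_T))$ is unavoidable, even for a known distribution (Theorem~\ref{thm:lower}). Thus sublinear worst-case regret is possible if and only if $\Rc_T=o(T)$.

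\begin{table}[h]
\centering\small
\caption{Regret for bounded data and budgets proportional to $T$}
\begin{tabular}{lllll}
\toprule
 & Model & Constraints & Regret & Feasibility\\
\midrule
Kesselheim et al.\ (2014) & both & $m$ packing rows & $O(\sqrt{T\log m})$ & exact\\
\quad with Sauer's lemma & both & binary, VC dimension $V$ & $O(\sqrt{VT\log T})$ & exact\\
\midrule
Zong and Jiang (2026) & stochastic & $q$ aggregates & $O(q\sqrt T)$ & approximate,\\
 & permutation & $q$ aggregates & $O(q\sqrt T\log T)$ & aggregates only\\
\midrule
This paper & both & pseudo-dimension $V$ & $\Theta(\sqrt{VT})$ & exact\\
 & both & columns of dimension $q$ & $\Theta(\sqrt{qT})$ & exact\\
 & both & any class & $O(\Rc_T)$ & exact\\
\bottomrule
\end{tabular}
\end{table}

The algorithm, and the idea of exposing the arrival order backwards, are due to Kesselheim et al.\ (2014). Their analysis takes a union bound over constraints, which is not available here. Our main tool is Lemma~\ref{lem:convex}. It shows that the whole error vector of the algorithm is dominated in convex order by a vector of independent centered exponential variables.

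\subsection{Related Literature}

\paragraph{Semi-infinite programming.} Hettich and Kortanek (1993) survey the offline theory. The scenario approach (Calafiore and Campi 2006) samples constraints, whereas in OSILP the variables arrive at random. The only earlier treatment of OSILP that we know of is Zong and Jiang (2026).

\paragraph{Online linear programming.} For $m$ packing constraints in random order, the ratio $1-O(\sqrt{\log m/B})$ is attained by Kesselheim et al.\ (2014), Agrawal and Devanur (2015), and Gupta and Molinaro (2016). The first of these papers allows $m$ to be replaced by the column sparsity. Agrawal et al.\ (2014) prove a matching lower bound, extending Kleinberg (2005). Dual first-order methods are analyzed by Balseiro et al.\ (2020) and Li et al.\ (2023). Faster rates are possible under further distributional assumptions (Gao et al.\ 2025, Li and Zhang 2026, and the two-stage method of Zong and Jiang 2026). We make no such assumptions.

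\paragraph{Online learning.} Dual methods are usually analyzed through the worst-case regret of a learner that chooses among the constraints (Agrawal and Devanur 2015). That regret is already linear for thresholds on a line (Ben-David et al.\ 2009). Classical complexity measures suffice for online prediction when the features are i.i.d.\ (Rakhlin et al.\ 2011, Lazaric and Munos 2012, Buzaglo and Hazan 2026), smoothed (Haghtalab et al.\ 2021), or randomly ordered (Bernasconi et al.\ 2025). We prove an analogous statement for allocation under hard constraints.

\section{Problem Formulation}

Columns and budgets are real functions on $I$. Inequalities between functions are pointwise, and $\|y\|=\sup_{i\in I}|y(i)|$. The offline problem is
\begin{equation}\label{lp}
R_T^*=\max\Big\{\sum_{t=1}^T r_tx_t:\ \sum_{t=1}^T a_tx_t\le b,\ \ x\in[0,1]^T\Big\}.
\end{equation}
The horizon $T$ and the budget $b=Td$ are known in advance.

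\begin{definition}
In the \emph{stochastic input model}, the requests $(r_t,a_t)$ are independent draws from one unknown distribution. In the \emph{random permutation model}, an adversary chooses $T$ requests, which then arrive in uniformly random order.
\end{definition}

Conditioning on the multiset of requests reduces the first model to the second. For stochastic input we assume that the quantities involved are measurable. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

\subsection{Assumptions}

\begin{assumption}[Bounded data]\label{asp:bounded}
All columns belong to a class $\A$ with $\sup_{a\in\A}\|a\|\le\bar a$, and $d(i)\ge\dl>0$ for every $i\in I$.
\end{assumption}

The \emph{Rademacher complexity} of $\A$ is
\[
\Rc_n=\sup_{a_1,\dots,a_n\in\A}\E\Big\|\sum_{j=1}^n\sigma_ja_j\Big\|,
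\]
where repeated columns are allowed. The \emph{pseudo-dimension} of the constraints is the largest $n$ for which there are $a^1,\dots,a^n\in\A$ and levels $s_1,\dots,s_n$ such that $(\I\{a^j(i)>s_j\})_{j\le n}$ takes all $2^n$ values as $i$ ranges over $I$. For binary columns it is the VC dimension. It is bounded by an absolute constant for bands on a line and for discs in the plane.

\begin{assumption}[Packing]\label{asp:pack}
Rewards are nonnegative, $\A\subseteq[0,1]^I$, and $b(i)\ge B$ for every $i$, where $0<B\le T$. The pseudo-dimension is at most $V$, where $V\ge1$.
\end{assumption}

\subsection{Performance Measure}\label{sec:measure}

A policy $\pi$ is \emph{feasible} if its decisions satisfy every constraint of \eqref{lp} with probability one. Write $R_T(\pi)$ for its total reward. Its \emph{regret} is $\Reg_T(\pi)=\E[R_T^*-R_T(\pi)]$, and it is \emph{$\alpha$-competitive} if $\E R_T(\pi)\ge\alpha\,\E R_T^*$.

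Feasibility is much stronger than having no violation against a basis. Let $I=[m]$ with $m\ge2q$, let $d\equiv1/2$, and let $\Phi\in\R_{\ge0}^{m\times q}$ be any basis. Normalize each basis function to have sum one. Some index $i$ then has total weight at most $q/m\le1/2$, so its unit vector $e_i$ satisfies $\Phi^\top e_i\le\Phi^\top d$. If every request equals $(1,e_i)$, the dual weights in Algorithm~1 of Zong and Jiang (2026) stay at zero and every request is accepted. All aggregated constraints hold, but constraint $i$ is exceeded by $T/2$.

\section{A Primal Algorithm and a Comparison Inequality}\label{sec:alg}

Fix $T$ requests and label them $j\in[T]$. Let $J_t$ be the label of the $t$-th arrival, and let $S_t=\{J_1,\dots,J_t\}$. For nonempty $S\subseteq[T]$, consider
\begin{equation}\label{lp:sample}
\max\Big\{\sum_{j\in S}r_jh_j:\ \sum_{j\in S}a_jh_j\le|S|\,d,\ \ h\in[0,1]^S\Big\}.
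\end{equation}
Its feasible set is nonempty, compact and convex. Let $h^S$ be the optimal solution of least Euclidean norm, extended by zero outside $S$. It does not depend on the order in which $S$ arrived, and computing it does not require the labels.

\begin{algorithm}[h]
\caption{Primal algorithm (Kesselheim et al.\ 2014), with a stopping rule}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $T$ and $d=b/T$.
\For{$t=1,\dots,T$}
\State Observe request $J_t$ and compute $h^{S_t}$.
\State Using fresh randomness, draw $\tilde x_t\in\{0,1\}$ with mean $h^{S_t}_{J_t}$.
\State If $\sum_{s\le t}a_{J_s}\tilde x_s\le b$, set $x_t=\tilde x_t$. Otherwise reject this and all later requests.
\EndFor
\end{algorithmic}
\end{algorithm}

The algorithm is feasible by construction. In the analysis, the tentative decisions $\tilde x_t$ continue to be drawn after it stops. For $|S|=n$, define the error vector
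\[
Z^S=\sum_{s=1}^n\Big(\tilde x_se_{J_s}-\frac{h^{S_s}}s\Big)\in\R^S,
\]
under the conditional law given $S_n=S$. Its coordinates are dependent, since removing one request may change the entire solution of \eqref{lp:sample}. The next lemma removes this dependence.

\begin{lemma}\label{lem:convex}
Let $\xi_j=1-\eta_j$, where the $\eta_j$ are independent exponential variables with mean one. For any deterministic family of vectors $h^Q\in[0,1]^Q$, $Q\subseteq S$, and any convex $\psi:\R^S\to\R$ of polynomial growth,
\[
\E\,\psi(Z^S)\le\E\,\psi\big((\xi_j)_{j\in S}\big).
\]
\end{lemma}

The law of $\xi_j$ is the right one: if every $h^Q$ is the all-ones vector, each coordinate of $Z^S$ converges to it as $n\to\infty$. The lemma is an analogue, for sampling without replacement, of the classical comparison for predictable multipliers of independent symmetric vectors (Kwapie\'n and Woyczy\'nski 1992; see also Rakhlin et al.\ 2011).

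The algorithm loses reward for two reasons: early samples may be unrepresentative, and a budget may run out before time $T$. Let $x^*$ solve \eqref{lp}, put $v_j=x_j^*a_j$ and $\bar v=\frac1T\sum_jv_j$, and let $U_1,U_2,\dots$ be independent and uniform on $[T]$. The two losses are governed by
\[
\Delta_t=\E\Big\|\sum_{s=1}^t(v_{U_s}-\bar v)\Big\|
\qquad\text{and}\qquad
\Lambda=\max_{S\subseteq[T]}\Big(\E\Big\|\sum_{j\in S}Z^S_ja_j\Big\|^2\Big)^{1/2}.
\]

\begin{proposition}\label{prop:master}
Under the random permutation model and Assumption~\ref{asp:bounded}, let
\[
\Gamma=\sum_{t=1}^T\min\Big\{1,\frac{\Delta_t+2\bar a}{t\dl}\Big\}+\frac{2(\bar a+3\Lambda)}{\dl}.
\]
If all rewards are at most $\bar r$, where $\bar r\ge0$, then Algorithm~\ref{alg} has regret at most $\bar r\,\Gamma$. If all rewards are nonnegative, it is $(1-\Gamma/T)$-competitive.
\end{proposition}

All proofs are in the appendices.

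\section{Performance Guarantees}\label{sec:upper}

\subsection{Packing Constraints}

We now state our main result. It needs no upper bound on the rewards and applies at every budget level.

\begin{theorem}\label{thm:pack}
Under either input model and Assumption~\ref{asp:pack}, Algorithm~\ref{alg} is feasible and has competitive ratio at least
\[
1-C\sqrt{\frac{V\log(eT/B)}{B}}.
\]
In particular, if the rewards are at most $\bar r$ and $B=T\dl$, its regret is at most $C\bar r\sqrt{VT\log(e/\dl)/\dl}$.
\end{theorem}

For binary columns, Sauer's lemma bounds the number of distinct rows, and the theorem of Kesselheim et al.\ (2014) then gives this ratio with $\log(eT/V)$ in place of $\log(eT/B)$. When $B$ is proportional to $T$, Theorem~\ref{thm:pack} removes that logarithm. Theorem~\ref{thm:packlower} shows that the logarithm remaining for smaller $B$ is necessary.

\subsection{General Constraints}

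\begin{theorem}\label{thm:general}
Under either input model and Assumption~\ref{asp:bounded}, Algorithm~\ref{alg} is feasible. If all rewards are at most $\bar r$, where $\bar r\ge0$, then
\[
\Reg_T\le 52\,\bar r\,\Rc_T/\dl.
\]
If all rewards are nonnegative, it is $\big(1-52\,\Rc_T/(T\dl)\big)$-competitive.
\end{theorem}

\begin{corollary}\label{cor}
For fixed $\bar r,\bar a,\dl$, the regret of Algorithm~\ref{alg} is:
\begin{enumerate}
\item[(a)] $O(\sqrt{qT})$ if the columns lie in a $q$-dimensional space of functions;
\item[(b)] $O(\sqrt{VT})$ if the pseudo-dimension is at most $V$, also for signed columns;
\item[(c)] $O(T^{1/p})$ for robust constraints $a(i)=\langle z,i\rangle$ in any dimension, where $1<p\le2$, $\|z\|_p\le1$, and $I$ is the dual unit ball;
\item[(d)] $o(T)$ for each fixed distribution in the stochastic input model, if $I$ is a compact metric space and the columns are continuous.
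\end{enumerate}
\end{corollary}

Theorem~\ref{thm:general} also applies under the hypotheses of Zong and Jiang (2026). Suppose $\|\Phi^\top a_t\|_\infty\le\overline C$ and every coordinate of $\Phi^\top d$ is at least $\underline D$, which is the form of their assumption used in their proofs. Run Algorithm~\ref{alg} on the $q$ aggregated constraints. These relax \eqref{lp} and have $\Rc_T\le\overline C\sqrt{2T\log(2q)}$. In both models the regret is therefore at most $52\,\bar r\,\overline C\sqrt{2T\log(2q)}/\underline D$, and their violation measure is zero. The order $\sqrt{T\log q}$ is familiar from finite online LP. The new content of our theorems is that the constraints need not be aggregated.

\subsection{Implementation with a Separation Oracle}

Suppose a deterministic oracle takes a load function $y=\sum_jh_ja_j$ and returns an index maximizing $y(i)/d(i)$.

\begin{proposition}\label{prop:oracle}
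Let $|r_t|\le\bar r$, and let $k\ge1$ be an integer. Given $\bar r,\bar a,\dl$, period $t$ can be implemented with $kt+1$ oracle calls and $O(kt^2)$ arithmetic operations and column evaluations. The policy remains feasible, and the regret bounds above increase by at most $\bar r(1+\bar a/\dl)\sqrt{T/k}$.
\end{proposition}

The work does not depend on $|I|$ except through the oracle. It is, however, larger than the single gradient step per period used by Zong and Jiang (2026).

\section{Lower Bounds}\label{sec:lower}

The bounds in this section hold for i.i.d.\ input, even if the policy knows the distribution and may make fractional decisions. By conditioning on the multiset of requests, they also hold in the random permutation model.

\subsection{Packing Constraints}

\begin{theorem}\label{thm:packlower}
There are absolute constants $c,C_0>0$ such that the following holds for every integer $V\ge24$ and all $C_0\le B\le T/8$. Some stochastic instance satisfies Assumption~\ref{asp:pack}, has binary columns and rewards in $[0,1]$, and gives every feasible policy regret at least
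\[
c\,T\min\Big\{1,\sqrt{\frac{V\log(eT/B)}B}\Big\}.
\]
\end{theorem}

Since $R_T^*\le T$ on this instance, both the ratio and the regret in Theorem~\ref{thm:pack} are optimal up to absolute constants. Like Agrawal et al.\ (2014), we run many one-resource instances in parallel. We couple them through a random set system of the kind used for $\varepsilon$-net lower bounds by Koml\'os et al.\ (1992).

\subsection{Every Constraint Class}

Let $\A\subseteq[-1,1]^I$ contain the constant column $\mathbf 1$. Adjoining this column to a class increases $\Rc_T$ by at most $\sqrt T$. Define $\Reg_T^*(\A)$ as the supremum, over budgets $d\in[1/8,1]^I$ and finitely supported distributions on $[-1,1]\times\A$, of the infimum of the regret over feasible policies.

Columns $a^1,\dots,a^n$ are \emph{$\gamma$-shattered} if there are levels $s_j$ such that every $\epsilon\in\{\pm1\}^n$ has a \emph{witness} $i\in I$ with $\epsilon_j(a^j(i)-s_j)\ge\gamma$ for all $j$. The shattering is \emph{exact} if these inequalities are equalities.

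\begin{proposition}\label{prop:shatter}
There are absolute constants $c_1,C_1>0$ such that $\Reg_T^*(\A)\ge c_1\sqrt T$ for $T\ge C_1$. If $\A$ has $n$ columns that are $\gamma$-shattered and $T\ge C_1n\log(e/\gamma)$, then
\[
\Reg_T^*(\A)\ge c_1\gamma\sqrt{nT}.
\]
For exact shattering, $T\ge C_1n$ suffices. If $\A\subseteq[0,1]^I$, the hard instances have rewards in $[0,1]$.
\end{proposition}

The rates in Corollary~\ref{cor}(a)--(c) are therefore tight in the worst case, for $q,V\le T$ and with $\mathbf 1$ adjoined. For (a) and (b), the coordinate functions on $I=\{0,1\}^n$ are exactly $\frac12$-shattered. For (c), take $n=\lfloor T/C_1\rfloor$ unit vectors, which are exactly $n^{1/p-1}$-shattered.

\begin{theorem}\label{thm:lower}
For every class $\A\subseteq[-1,1]^I$ containing $\mathbf 1$, and every $T$ above an absolute constant,
\[
\frac{c\,\Rc_T}{\log(eT/\Rc_T)}\le\Reg_T^*(\A)\le416\,\Rc_T.
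\]
Algorithm~\ref{alg} attains the upper bound in both input models. In either model, sublinear worst-case regret is therefore possible if and only if $\Rc_T=o(T)$.
\end{theorem}

\section{Extension to Multiple Options}\label{sec:menu}

Suppose each request is a menu of $K$ options $(r_{jk},a_{jk})$ with $a_{jk}\in\A$, of which at most one may be chosen. This covers arbitrary reward and cost functions on a finite decision set with a null action. In \eqref{lp} and \eqref{lp:sample}, each request now has $K$ nonnegative variables with sum at most one. Algorithm~\ref{alg} tentatively selects option $k$ with probability $h^{S_t}_{J_t,k}$.

\begin{theorem}\label{thm:menu}
With $K$ options per request, Theorem~\ref{thm:pack} holds with $\log(eKT/B)$ in place of $\log(eT/B)$, and Theorem~\ref{thm:general} holds with $\Rc_{KT}$ in place of $\Rc_T$.
\end{theorem}

\section{Conclusion}

An online semi-infinite LP can be solved in random order without violating any constraint. The loss is governed by the statistical complexity of the constraints rather than their number. For packing constraints of finite pseudo-dimension we determined it up to absolute constants, and for an arbitrary class up to one logarithmic factor. We have not determined whether that factor can be removed from Theorem~\ref{thm:lower}, or whether a bounded number of oracle calls per period suffices in random order.

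\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

S. Agrawal and N. R. Devanur (2015). Fast algorithms for online stochastic convex programming. \emph{SODA}.

S. Agrawal, Z. Wang and Y. Ye (2014). A dynamic near-optimal algorithm for online linear programming. \emph{Oper. Res.} 62.

A. Arlotto and I. Gurvich (2019). Uniformly bounded regret in the multisecretary problem. \emph{Stoch. Syst.} 9.

S. Balseiro, H. Lu and V. Mirrokni (2020). Dual mirror descent for online allocation problems. \emph{ICML}.

S. Ben-David, D. P\'al and S. Shalev-Shwartz (2009). Agnostic online learning. \emph{COLT}.

M. Bernasconi, A. Celli, R. Colini-Baldeschi, F. Fusco, S. Leonardi and M. Russo (2025). Online learning in the random order model. arXiv:2510.02820.

G. Buzaglo and E. Hazan (2026). Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760.

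G. C. Calafiore and M. C. Campi (2006). The scenario approach to robust control design. \emph{IEEE Trans. Automat. Control} 51.

R. M. Dudley (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1.

D. A. Freedman (1975). On tail probabilities for martingales. \emph{Ann. Probab.} 3.

W. Gao, D. Ge, C. Sun, C. Xue and Y. Ye (2025). Beyond $O(\sqrt T)$ regret: Decoupling learning and decision-making in online linear programming. arXiv:2501.02761.

A. Gupta and M. Molinaro (2016). How the experts algorithm can help solve LPs online. \emph{Math. Oper. Res.} 41.

N. Haghtalab, T. Roughgarden and A. Shetty (2021). Smoothed analysis with adaptive adversaries. \emph{FOCS}.

D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69.

R. Hettich and K. O. Kortanek (1993). Semi-infinite programming: Theory, methods, and applications. \emph{SIAM Rev.} 35.

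W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58.

T. Kesselheim, K. Radke, A. T\"onnis and B. V\"ocking (2014). Primal beats dual on online packing LPs in the random-order model. \emph{STOC}.

R. Kleinberg (2005). A multiple-choice secretary algorithm with applications to online auctions. \emph{SODA}.

J. Koml\'os, J. Pach and G. Woeginger (1992). Almost tight bounds for $\varepsilon$-nets. \emph{Discrete Comput. Geom.} 7.

S. Kwapie\'n and W. A. Woyczy\'nski (1992). \emph{Random Series and Stochastic Integrals: Single and Multiple}. Birkh\"auser.

R. Lata{\l}a and K. Oleszkiewicz (1994). On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.} 109.

M. Li and J. Zhang (2026). A first-order learning algorithm for online resource allocation with constant regret. arXiv:2609.05895.

X. Li, C. Sun and Y. Ye (2023). Simple and fast algorithm for binary integer and online linear programming. \emph{Math. Program.} 200.

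A. Lazaric and R. Munos (2012). Learning with stochastic inputs and adversarial outputs. \emph{J. Comput. System Sci.} 78.

A. Rakhlin, K. Sridharan and A. Tewari (2011). Online learning: Stochastic and constrained adversaries. arXiv:1104.5070.

M. Rudelson and R. Vershynin (2006). Combinatorics of random processes and sections of convex bodies. \emph{Ann. of Math.} 164.

A. W. van der Vaart and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Y. Zong and J. Jiang (2026). Online semi-infinite linear programming: Efficient algorithms via function approximation. arXiv:2603.16200.

\endgroup

\appendix

\section{Auxiliary Results}

Besides textbook inequalities (symmetrization, contraction, Doob, Chernoff--Hoeffding and Berry--Esseen), we use five published results.

\begin{itemize}
\item[(A1)] (Lata{\l}a and Oleszkiewicz 1994.) In any normed space, $\E\|\sum_j\sigma_jw_j\|^2\le2(\E\|\sum_j\sigma_jw_j\|)^2$.

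\item[(A2)] (Freedman 1975.) Let $M$ be a sum of martingale differences bounded by $1$ in absolute value, with total conditional variance at most $B$. Then $\Prob(|M|\ge z)\le2\exp(-z^2/(2B+2z))$.

\item[(A3)] (Haussler 1995.) For every probability measure $\mu$ and $\varepsilon\in(0,1]$, a family of $[0,1]$-valued functions of pseudo-dimension at most $V$ has an $\varepsilon$-net in $L_1(\mu)$ of size at most $e(V+1)(2e/\varepsilon)^V$.

\item[(A4)] (Dudley 1967.) Give $\R^n$ the norm $(\frac1n\sum_sf_s^2)^{1/2}$. If $F\subseteq\R^n$ lies in the ball of radius $\varrho$ and has covering numbers $N(\varepsilon)$, then
$\E\sup_{f\in F}|\sum_s\sigma_sf_s|\le C\sqrt n\int_0^\varrho\sqrt{\log(2N(\varepsilon))}\,d\varepsilon$.

\item[(A5)] (Rudelson and Vershynin 2006, Theorem 1.2, combined with (A4).) For $F\subseteq[-1,1]^n$, let $\fat_\gamma(F)$ be the largest number of coordinates that are $\gamma$-shattered with witnesses in $F$. Then
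$\E\sup_{f\in F}|\sum_s\sigma_sf_s|\le C\sqrt n\,\big(1+\int_0^1\sqrt{\fat_\gamma(F)}\,d\gamma\big)$.
\end{itemize}

\begin{lemma}\label{lem:growth}
The sequence $\Rc_n$ is nondecreasing, and $\Rc_k\le2\sqrt{k/n}\,\Rc_n$ for $0\le k\le n$.
\end{lemma}

\begin{proof}
Monotonicity follows from Jensen's inequality. For $k\ge1$, repeat each of $k$ columns $l=\lfloor n/k\rfloor\ge n/(2k)$ times. Each column then has an independent symmetric coefficient, whose absolute value has mean at least $\sqrt{l/2}$ by (A1). Conditioning on the signs of these coefficients and applying Jensen's inequality gives $\Rc_n\ge\Rc_{lk}\ge\sqrt{l/2}\,\Rc_k$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}

\subsection{Proof of Lemma~\ref{lem:convex}}

We use induction on $n=|S|$, the case $n=0$ being trivial. Write $h=h^S$, $y=-h/n$ and $\xi^Q=\sum_{j\in Q}\xi_je_j$. Define the finite convex functions
\[
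\Psi(z)=\E\,\psi(z+\xi^S),\qquad g_j(u)=\E\,\psi\big(y+ue_j+\xi^{S\setminus\{j\}}\big).
\]
The last arrival $J_n$ is uniform on $S$. Given $J_n=j$ and $\tilde x_n=u$, the vector $Z^S$ has the law of $y+ue_j+Z^{S\setminus\{j\}}$. The induction hypothesis therefore gives
\begin{equation}\label{eq:ind}
\E\,\psi(Z^S)\le\frac1n\sum_{j\in S}\big[(1-h_j)g_j(0)+h_jg_j(1)\big].
\end{equation}
Since $\E\xi_j=0$, Jensen's inequality gives $g_j(0)\le\Psi(y)$. Since $\xi_j$ has density $e^{w-1}$ on $(-\infty,1]$,
\[
\Psi(y+ue_j)=e^{-u}\int_{-\infty}^{u+1}g_j(w)e^{w-1}\,dw.
\]
Differentiating at $u=0$ yields $g_j(1)=\Psi(y)+\partial_j\Psi(y)$. A convex function that has all partial derivatives at a point is differentiable there. Substituting into \eqref{eq:ind} and using the convexity of $\Psi$, we obtain
\[
\E\,\psi(Z^S)\le\Psi(y)+\langle h/n,\nabla\Psi(y)\rangle\le\Psi(y+h/n)=\Psi(0).\tag*{$\square$}
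\]

We use Lemma~\ref{lem:convex} through the following consequence. Its proof is the standard multiplier argument (van der Vaart and Wellner 1996, Section 2.9).

\begin{lemma}\label{lem:mult}
Let $w_j$, $j\in S$, be vectors in a normed space, and put $\Rad(Q)=\E\|\sum_{j\in Q}\sigma_jw_j\|$. Let $Q_u$ contain each $j\in S$ independently with probability $e^{-u}$. Then
\[
\Big(\E\Big\|\sum_{j\in S}Z_j^Sw_j\Big\|^2\Big)^{1/2}\le\sqrt2\int_0^\infty\big(\E\,\Rad(Q_u)^2\big)^{1/2}\,du.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:convex}, replacing $Z^S_j$ by $\xi_j$ does not decrease the left side. By Jensen's inequality, neither does subtracting an independent copy $\xi_j'$. The difference $\xi_j-\xi'_j$ has the law of $\sigma_j\eta_j$. With $Q_u=\{j:\eta_j>u\}$ we have
\[
\sum_{j\in S}\sigma_j\eta_jw_j=\int_0^\infty\sum_{j\in Q_u}\sigma_jw_j\,du.
\]
Apply Minkowski's integral inequality, and then (A1) conditionally on $Q_u$.
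\end{proof}

\subsection{Proof of Proposition~\ref{prop:master}}

\emph{Step 1: the tentative reward.} For $|S|=t$, put
\[
D_S=\Big\|\sum_{j\in S}v_j-t\bar v\Big\|,\qquad \theta_S=\Big(1+\frac{D_S}{t\dl}\Big)^{-1}.
\]
Because $\bar v\le d$ and $d\ge\dl$, the vector $(\theta_Sx_j^*)_{j\in S}$ is feasible for \eqref{lp:sample}. Given $S_t$, the label $J_t$ is uniform on $S_t$. Hence
\begin{equation}\label{eq:tent}
\E[r_{J_t}\tilde x_t]=\frac1t\E\sum_{j\in S_t}r_jh_j^{S_t}\ge\frac1T\sum_{j=1}^Tr_jx_j^*\,\E[\theta_{S_t}\mid j\in S_t].
\end{equation}

We first check that $\E D_{S_t}\le\Delta_t$, a comparison due to Hoeffding (1963). Complete the set $\{U_1,\dots,U_t\}$ uniformly at random to a set $S$ of size $t$. Then $S$ is uniform, and by symmetry $\E[\sum_{s\le t}v_{U_s}\mid S]=\sum_{j\in S}v_j$. Jensen's inequality gives the claim.

Next, if $j\notin S_t$, replace a uniformly chosen element of $S_t$ by $j$. The resulting set is uniform among the $t$-sets containing $j$, and $D$ changes by at most $2\bar a$. Thus $\E[D_{S_t}\mid j\in S_t]\le\Delta_t+2\bar a$, and
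\begin{equation}\label{eq:theta}
1-\varepsilon_t\le\E[\theta_{S_t}\mid j\in S_t]\le1,\qquad\text{where}\quad\varepsilon_t=\min\Big\{1,\frac{\Delta_t+2\bar a}{t\dl}\Big\}.
\end{equation}

\emph{Step 2: the stopping time.} Let $\tau$ be the first period in which the test in Algorithm~\ref{alg} fails, with $\tau=\infty$ if it never does. Put
\[
M_s=\sum_{u=1}^s\Big(a_{J_u}\tilde x_u-\frac1u\sum_{j\in S_u}a_jh_j^{S_u}\Big).
\]
The feasibility of each $h^{S_u}$ gives $\sum_{u\le s}a_{J_u}\tilde x_u\le sd+M_s$. If $\tau=s\le t$, some $i$ therefore satisfies $Td(i)<(s-1)d(i)+M_{s-1}(i)+\bar a$. So
\begin{equation}\label{eq:stop}
\tau\le t\quad\Longrightarrow\quad\bar a+\max_{s<t}\|M_s\|>(T-t+1)\dl.
\end{equation}

Condition on $\mathcal G_t=(S_{t-1},J_t,\tilde x_t)$. The first $t-1$ periods are then a run on the set $S_{t-1}$ in uniform order, so $\|M_{t-1}\|$ has conditional $L^2$ norm at most $\Lambda$. Reveal the pairs $(J_u,\tilde x_u)$ in the order $u=t-1,\dots,1$. Just before pair $u$ is revealed, $S_u$ is known and $J_u$ is uniform on it. The $u$-th summand of $M_{t-1}$ thus has conditional mean zero. It follows that $M_{t-1}-M_s$ is a martingale as $s$ decreases, and its norm is a submartingale.

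By Doob's inequality and the triangle inequality, $\max_{s<t}\|M_s\|$ has conditional $L^2$ norm at most $3\Lambda$. Put $\beta=(\bar a+3\Lambda)/\dl$. By \eqref{eq:stop} and Markov's inequality,
\[
\Prob(\tau\le t\mid\mathcal G_t)\le p_t:=\min\Big\{1,\frac{\beta^2}{(T-t+1)^2}\Big\},
\qquad
\sum_{t=1}^Tp_t\le\int_0^\infty\min\{1,\beta^2/u^2\}\,du=2\beta.
\]

\emph{Step 3: combining the bounds.} We have $x_t=\tilde x_t\I\{\tau>t\}$, and $r_{J_t}\tilde x_t$ is determined by $\mathcal G_t$. If all rewards are at most $\bar r$, then \eqref{eq:tent}, \eqref{eq:theta} and Step 2 give
\[
\E[r_{J_t}x_t]\ge R_T^*/T-\bar r(\varepsilon_t+p_t).
\]
If all rewards are nonnegative, they give
\[
\E[r_{J_t}x_t]\ge(1-p_t)(1-\varepsilon_t)R_T^*/T\ge(1-p_t-\varepsilon_t)R_T^*/T.
\]
Summing over $t$ proves both claims, since $\sum_t(\varepsilon_t+p_t)\le\Gamma$.\hfill$\square$

\section{Proofs for Section~\ref{sec:upper}}

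\subsection{Proof of Theorem~\ref{thm:pack}}

Put $\rho=B/T$ and $H=V\log(e/\rho)\ge1$. We may assume $H\le B$, since the claim is otherwise trivial. Multiply row $i$ by $B/b(i)\le1$. This does not change the algorithm, and afterwards $d\equiv\rho$ and we may take $\bar a=1$.

Call a family of functions $[T]\to[-1,1]$ \emph{small} if, for every probability measure $\mu$ and $\varepsilon\in(0,1]$, it contains an $\varepsilon$-net in $L_2(\mu)$ of size at most $(e/\varepsilon)^{CV}$. The original rows $j\mapsto a_j(i)$ form a small family, by (A3) applied at scale $\varepsilon^2$. With a larger absolute constant $C$, smallness is preserved by taking subfamilies, taking differences of rows, multiplying by a fixed $[0,1]$-valued function, and multiplying members by scalars in $[0,1]$ (discretize the scalar). In particular, the rescaled rows form a small family.

Let $\mathcal F$ be small, and let $j_1,\dots,j_n$ satisfy $\frac1n\sum_sf(j_s)^2\le u\le1$ for all $f\in\mathcal F$. Then (A4) gives
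\begin{equation}\label{eq:local}
\E\sup_{f\in\mathcal F}\Big|\sum_{s=1}^n\sigma_sf(j_s)\Big|\le C\sqrt{Vnu\log(e/u)}.
\end{equation}

\emph{Bounding $\Delta_t$.} Let $D=\|\sum_{s\le t}(v_{U_s}-\bar v)\|$, so that $\E D=\Delta_t$. The functions $j\mapsto v_j(i)$ form a small family. Since $0\le v_j\le1$ and $\bar v\le\rho$,
\[
\frac1t\sum_{s\le t}v_{U_s}(i)^2\le u:=\min\{1,\rho+D/t\}\qquad\text{for every }i.
\]
Note that $u\ge\rho$. Symmetrize, apply \eqref{eq:local} conditionally on the $U_s$, and use Jensen's inequality. This gives $\Delta_t\le C\sqrt{H(t\rho+\Delta_t)}$, so $\Delta_t\le C(\sqrt{Ht\rho}+H)$. With $z=\sqrt{H/(t\rho)}$, the quantity in \eqref{eq:theta} satisfies $\varepsilon_t\le\min\{1,C(z+z^2)\}\le Cz$. Therefore
\begin{equation}\label{eq:epspack}
\sum_{t=1}^T\varepsilon_t\le C\sqrt{HT/\rho}=CT\sqrt{H/B}.
\end{equation}

\emph{Bounding $\Lambda$.} We split each row into a net point and a residual, as is done in smoothed online learning (Haghtalab et al.\ 2021). Fix a nonempty $S$. Choose $\mathcal N\subseteq I$ whose rows form a $\rho^2$-net in $L_2$ of the uniform measure on $S$, with $\log|\mathcal N|\le CH$. Let $\nu(i)\in\mathcal N$ be a nearest net row to $i$, and put $w_j(i)=a_j(i)-a_j(\nu(i))$. Then
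\begin{equation}\label{eq:split}
\Big\|\sum_{j\in S}Z_j^Sa_j\Big\|\le\max_{i\in\mathcal N}\Big|\sum_{j\in S}Z_j^Sa_j(i)\Big|+\Big\|\sum_{j\in S}Z_j^Sw_j\Big\|.
\end{equation}

For fixed $i$, the sum $\sum_jZ_j^Sa_j(i)$ is a sum of martingale differences in reversed time, as in Step 2 above. The differences are bounded by $1$ in absolute value. The one for period $s$ has conditional variance at most
\[
\frac1s\sum_{j\in S_s}h_j^{S_s}a_j(i)^2\le\frac1s\sum_{j\in S_s}h_j^{S_s}a_j(i)\le\rho.
\]
The total conditional variance is thus at most $B$. By (A2), a union bound and integration of the tail, the first term on the right of \eqref{eq:split} has $L^2$ norm at most $C(\sqrt{BH}+H)\le C\sqrt{BH}$.

For the second term we use Lemma~\ref{lem:mult}. The functions $j\mapsto w_j(i)$ form a small family. For $Q\subseteq S$, inequality \eqref{eq:local} with $u=\rho^4$ and with $u=1$ gives
\[
\Rad(Q)\le\Rad(S)\le C\rho\sqrt{VT}\qquad\text{and}\qquad\Rad(Q)\le C\sqrt{V|Q|}.
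\]
Multiplying these bounds and using $\E|Q_u|\le Te^{-u}$, we get
\[
\E\,\Rad(Q_u)^2\le C\rho VTe^{-u/2}=CVBe^{-u/2}.
\]
The second term therefore has $L^2$ norm at most $C\sqrt{VB}$, and $\Lambda\le C\sqrt{BH}$.

Together with \eqref{eq:epspack}, this shows $\Gamma\le CT\sqrt{H/B}$. Proposition~\ref{prop:master} completes the proof.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:general}}

Take $\bar a=\sup_{a\in\A}\|a\|=\Rc_1$. Symmetrization and contraction give $\Delta_t\le2\Rc_t$. By Lemma~\ref{lem:growth},
\[
\sum_{t=1}^T\frac{\Delta_t+2\bar a}{t}\le\sum_{t=1}^T\frac{4\Rc_t}t\le\sum_{t=1}^T\frac{8\Rc_T}{\sqrt{tT}}\le16\,\Rc_T.
\]
Apply Lemma~\ref{lem:mult} with $w_j=a_j$. Lemma~\ref{lem:growth} gives $\E\,\Rad(Q_u)^2\le4\Rc_T^2\,\E|Q_u|/T\le4e^{-u}\Rc_T^2$, so $\Lambda\le4\sqrt2\,\Rc_T$. Hence
\[
\Gamma\le(16+2+24\sqrt2)\,\Rc_T/\dl\le52\,\Rc_T/\dl,
\]
and Proposition~\ref{prop:master} applies.\hfill$\square$

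\subsection{Proof of Corollary~\ref{cor}}

(a) The rows $(a_1(i),\dots,a_T(i))$ have Euclidean norm at most $\bar a\sqrt T$ and lie in a subspace of dimension at most $q$. If $P$ is the orthogonal projection onto it, then $\E\|\sum_t\sigma_ta_t\|\le\bar a\sqrt T\,\E\|P\sigma\|_2\le\bar a\sqrt{qT}$.

(b) Map $[-\bar a,\bar a]$ affinely onto $[0,1]$. Then (A3) and (A4) give $\Rc_T\le C\bar a\sqrt{VT}$.

(c) Since $p\le2$, we have $\E\|\sum_t\sigma_tz_t\|_p^p\le\sum_k(\sum_tz_{tk}^2)^{p/2}\le\sum_t\|z_t\|_p^p\le T$.

(d) Fix $\varepsilon>0$. The space of continuous functions on $I$ is separable. Hence some finite number $N$ of $\varepsilon$-balls centered in $\A$ carry probability at least $1-\varepsilon$. Condition on the requests, and apply Theorem~\ref{thm:general} to the class of realized columns. Let $n$ of these columns lie outside the balls. Moving each of the others to a center changes any signed sum of $T$ columns by at most $\varepsilon T$, and leaves a class of dimension at most $N+n$. By (a) and $\E n\le\varepsilon T$, the expected Rademacher complexity is at most $\varepsilon T+\bar a\sqrt{T(N+\varepsilon T)}$. Divide by $T$, let $T\to\infty$, and then let $\varepsilon\to0$.\hfill$\square$

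\subsection{Proof of Proposition~\ref{prop:oracle}}

For $|S|=t$ and $h\in[0,1]^S$, put
\[
g(h)=\Big(\max_i\sum_{j\in S}\frac{h_ja_j(i)}{d(i)}-t\Big)^+,\qquad F(h)=\sum_{j\in S}r_jh_j-\bar r\,g(h).
\]
The maximum of the concave function $F$ is at least the value of \eqref{lp:sample}. For every $h$, the vector $th/(t+g(h))$ is feasible for \eqref{lp:sample} and has reward at least $F(h)$.

One oracle call gives a supergradient of $F$ of Euclidean norm at most $G=\bar r(1+\bar a/\dl)\sqrt t$. Start at the center of the cube, which is within distance $\sqrt t/2$ of a maximizer. Take $kt$ projected supergradient steps with step size $1/(2G\sqrt k)$. By the standard bound for this method, the average iterate is within $G/(2\sqrt k)$ of the maximum. Rescale it as above, using one more oracle call, and use the result as $h^S$.

The procedure treats requests symmetrically, so $h^S$ depends only on $S$. Optimality of $h^S$ was used only in \eqref{eq:tent}, which now loses at most $G/(2t\sqrt k)$. These losses sum over $t$ to at most $\bar r(1+\bar a/\dl)\sqrt{T/k}$.\hfill$\square$

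\section{Proofs for Section~\ref{sec:lower}}

Both constructions use a version of the familiar hard instance for one resource (Kleinberg 2005, Arlotto and Gurvich 2019). Here we allow the capacity to be exceeded at a penalty.

\begin{lemma}\label{lem:gadget}
There are absolute constants $\lambda_0\ge1$ and $c_0\in(0,1)$ with the following property. Let $\lambda_0\le\lambda\le T/4$. Suppose the requests are i.i.d., and each is \emph{premium} with probability $\lambda/T$, \emph{regular} with probability $\sqrt\lambda/T$, and of some other kind otherwise. Let $N$ and $N'$ be the numbers of premium and regular requests, and let $y$ and $y'$ be the amounts of each that an online policy accepts. Put
\[
W=2y+y'-2(y+y'-\lambda)^+,\qquad W^*=\min\{N,\lambda\}+\min\{N+N',\lambda\}.
\]
Then $\E[W^*-W]\ge c_0\sqrt\lambda$.
\end{lemma}

Note that $W^*$ is the offline value for capacity $\lambda$ and rewards $2$ and $1$.

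\begin{proof}
We have $W=\min\{y+y',\lambda\}+\min\{y,\lambda-y'\}$, which is nondecreasing in $y$. Replacing $y$ by $N$ and comparing term by term gives
\[
W^*-W\ge(N'-y')\,\I\{N+N'\le\lambda\}+y'\,\I\{N\ge\lambda\}.
\]
The right side is the sum, over regular arrivals $t$, of $(1-x_t)\I\{N+N'\le\lambda\}+x_t\I\{N\ge\lambda\}$.

Fix $t\le T/2$. Let $G_t$ be the event that, before time $t$, the premium count is within $2\sqrt\lambda$ of its mean and the regular count is at most $2\sqrt\lambda$. By Chebyshev's and Markov's inequalities, $\Prob(G_t)\ge1-\frac18-\frac14>\frac12$.

Suppose $G_t$ holds and arrival $t$ is regular. Then $N\ge\lambda$ if the premium count after $t$ exceeds its mean by $3\sqrt\lambda$. Also $N+N'\le\lambda$ if the combined premium and regular count after $t$ falls below its mean by $6\sqrt\lambda$. Each of these counts is independent of the history and is binomial with variance at least $\lambda/4$. By the Berry--Esseen theorem, for $\lambda_0$ large each deviation has probability at least an absolute constant $c'>0$.

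Since $x_t$ is chosen before these arrivals, $\E[W^*-W]\ge\lfloor T/2\rfloor\cdot(\sqrt\lambda/T)\cdot c'/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:packlower}}

\begin{lemma}\label{lem:sets}
Let $0<\delta\le1/2$. Let $V\ge24$, $L\ge\max\{256,2/\delta\}$ and $k\ge1$ be integers with $(2/\delta)^k\le L^{V/8}$, and put $n=kL$. There is a family of $k$-subsets of $[n]$, of VC dimension less than $V$, such that every subset of $[n]$ of size at least $\delta n$ contains a member.
\end{lemma}

\begin{proof}
Draw $m=\lceil n(2/\delta)^k\rceil$ independent uniform $k$-subsets. A fixed set of size at least $\delta n$ contains a given draw with probability at least $(\delta-1/L)^k\ge(\delta/2)^k$. The containment property therefore fails with probability at most $2^ne^{-n}$.

A draw meets a fixed $V$-set in at least $V/2$ points with probability at most $p=2^VL^{-V/2}$. We have $mp\le1/n$, because
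\[
mn2^V\le(2L^2)\cdot k^2\cdot(2/\delta)^k\cdot2^V
\]
and each of the four factors is at most $L^{V/8}$. To shatter the $V$-set, at least $2^{V-1}$ different draws must meet it in at least $V/2$ points. This has probability at most $(mp)^{2^{V-1}}$. Some $V$-set is thus shattered with probability at most $n^{V-2^{V-1}}\le1/n$. The two failure probabilities sum to less than one.
\end{proof}

First suppose $C_0\le B\le T/C_0$. Put
\[
\delta=\frac{c_0^2}{48},\qquad L=\Big\lfloor\frac T{4B}\Big\rfloor,\qquad
k=\Big\lfloor\min\Big\{\frac{V\log L}{8\log(2/\delta)},\frac B{\lambda_0}\Big\}\Big\rfloor,\qquad n=kL,\qquad\lambda=\frac Bk.
\]
For $C_0$ large, Lemma~\ref{lem:sets} applies, $\lambda_0\le\lambda\le T/4$, and $k\ge c\min\{V\log(eT/B),B\}$. Also $n\lambda=LB\in[T/8,T/4]$.

There are $n$ request types. Each member of the family is a constraint with budget $B$, and a request of type $j$ uses one unit of every member that contains $j$. For each $j$, an arrival is a premium request of type $j$, with reward $2$, with probability $\lambda/T$. It is a regular request of type $j$, with reward $1$, with probability $\sqrt\lambda/T$. These probabilities sum to at most $1/2$. All other arrivals have zero reward and the zero column. We use the notation of Lemma~\ref{lem:gadget} with a subscript $j$.

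Accepting at most $\lambda$ units of each type is feasible, because $k\lambda=B$. Hence $R_T^*\ge\sum_jW_j^*$.

For a feasible policy, the set $Y=\{j:y_j+y_j'>\lambda\}$ contains no member of the family, so $|Y|<\delta n$. The reward of the policy is
\[
\sum_jW_j+2\sum_{j\in Y}(y_j+y_j'-\lambda)\le\sum_jW_j+2\sqrt{\delta n}\,\Big(\sum_j(N_j+N_j'-\lambda)^2\Big)^{1/2}.
\]
The variable $N_j+N_j'$ has mean $\lambda+\sqrt\lambda$ and variance at most $2\lambda$, so $\E(N_j+N_j'-\lambda)^2\le3\lambda$. By Lemma~\ref{lem:gadget} and Jensen's inequality, the regret is at least
\[
c_0n\sqrt\lambda-2n\sqrt{3\delta\lambda}=\frac{c_0}2\,n\sqrt\lambda\ge\frac{c_0}{16}\,T\sqrt{k/B}.
\]
Halving the rewards proves the claim in this range.

Now suppose $T/C_0<B\le T/8$. The claimed bound is then of order $\min\{T,\sqrt{VT}\}$. Take $C_0\ge C_1$ and $n=\min\{V,\lfloor T/C_1\rfloor\}$. Apply Proposition~\ref{prop:shatter}, proved next, to the class consisting of $\mathbf 1$ and the coordinate functions on $\{0,1\}^n$. This class has VC dimension $n$, and the budgets in the proposition are at least $T/8\ge B$.\hfill$\square$

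\subsection{Proof of Proposition~\ref{prop:shatter}}

For the first claim, use only the column $\mathbf 1$, with $b\equiv\lambda=T/4$. Give premium, regular and other requests the rewards $1$, $1/2$ and $0$. A feasible policy earns $W/2$ and the offline value is $W^*/2$. By Lemma~\ref{lem:gadget}, the regret is at least $c_0\sqrt T/4$.

\emph{The instance.} Let $a^1,\dots,a^n$ be $\gamma$-shattered with levels $s_j$, and fix one witness for each sign pattern. Put $\lambda=T/(16n)$, which is at least $\lambda_0$ for $C_1$ large. Column $a^j$ arrives in three kinds:
\begin{center}
\begin{tabular}{lccc}
\toprule
 & premium & regular & discount\\
\midrule
reward & $s_j+\gamma$ & $s_j$ & $s_j-\gamma$\\
probability & $\lambda/T$ & $\sqrt\lambda/T$ & $\lambda/T$\\
amount accepted & $y_j$ & $y_j'$ & $y_j''$\\
\bottomrule
\end{tabular}
\end{center}
With the remaining probability, which is at least $13/16$, the arrival is a \emph{filler} with column $\mathbf 1$ and reward $1$. Each $s_j\pm\gamma$ lies between two values of $a^j$, so the rewards have the required range.

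For each witness $i$, set $b(i)=T/4+\lambda\sum_ja^j(i)\in[3T/16,5T/16]$. For every other row set $b(i)=T$, which cannot be exceeded. Write $R_0=T/4+\lambda\sum_j(s_j-\gamma)$.

\emph{Online reward.} Let $y_0$ be the amount of filler accepted, and put $u_j=y_j+y_j'+y_j''-\lambda$. The witness for the sign pattern of $(u_j)$ gives
\[
y_0+\sum_js_ju_j+\gamma\sum_j|u_j|\le T/4.
\]
The reward $y_0+\sum_js_j(\lambda+u_j)+\gamma\sum_j(y_j-y_j'')$ is therefore at most
\[
T/4+\lambda\sum_js_j+\gamma\sum_j\big(y_j-y_j''-|u_j|\big).
\]
By the triangle inequality, $y_j-y_j''-|u_j|\le y_j-|y_j+y_j'-\lambda|=W_j-\lambda$. So every feasible policy earns at most $R_0+\gamma\sum_jW_j$.

\emph{Offline reward.} Let $\kappa$ be the maximum of $|a^j(i)-s_j|$ over all $j$ and all witnesses $i$. Then $\gamma\le\kappa\le2$, and $\kappa=\gamma$ for exact shattering. Let $\phi_j\in[0,\lambda]$ be the amount by which the number of arrivals with column $a^j$ falls short of $\lambda$. Accept the best $\lambda-\phi_j$ units with that column. This gives $y_j-y_j''=W_j^*-\lambda+\phi_j$. Accept also
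\[
y_0=T/4+\sum_j(s_j-\kappa)\phi_j\in[T/16,5T/16]
\]
units of filler, or all the filler if less is available. The load on a witness $i$ is at most $b(i)+\sum_j\phi_j(s_j-\kappa-a^j(i))\le b(i)$, so this solution is feasible. If enough filler is available, its reward is
\[
R_0+\gamma\sum_jW_j^*-(\kappa-\gamma)\sum_j\phi_j.
\]
By Hoeffding's inequality, the expected loss from missing filler is at most $Te^{-T/2}\le1$. The number of arrivals with column $a^j$ has mean at least $2\lambda$, so Chernoff's bound gives $\E\phi_j\le\lambda e^{-\lambda/4}$.

\emph{Conclusion.} By Lemma~\ref{lem:gadget},
\[
\Reg_T^*(\A)\ge c_0\gamma n\sqrt\lambda-(\kappa-\gamma)n\lambda e^{-\lambda/4}-1.
\]
For exact shattering the middle term vanishes. Otherwise $\lambda\ge(C_1/16)\log(e/\gamma)$, and for $C_1$ large the middle term is at most half of the first. Thus $\Reg_T^*(\A)+1\ge c_0\gamma\sqrt{nT}/8$. The first claim gives $\Reg_T^*(\A)\ge1$ for $C_1$ large, so we may take $c_1=c_0/16$.\hfill$\square$

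\subsection{Proof of Theorem~\ref{thm:lower}}

The upper bound is Theorem~\ref{thm:general} with $\bar r=1$ and $\dl=1/8$.

For the lower bound, put $\alpha=\Reg_T^*(\A)/T$ and $\ell=\log(e/\alpha)$. Rejecting every request shows $\alpha\le1$, and Proposition~\ref{prop:shatter} gives $\alpha\ge c_1/\sqrt T$. For $T$ above an absolute constant we therefore have
\[
n_1:=\lfloor T/(C_1\ell)\rfloor\ge T/(2C_1\ell).
\]
Let $\fat_\gamma$ be the supremum of the sizes of $\gamma$-shattered subsets of $\A$. For $\gamma\in[\alpha,1]$, Proposition~\ref{prop:shatter} yields
\[
\sqrt{\min\{\fat_\gamma,n_1\}}\le\frac{\alpha\sqrt T}{c_1\gamma}.
\]
Put $\gamma_0=\max\{1,\sqrt{2C_1}/c_1\}\,\alpha\sqrt\ell$. For $\gamma>\gamma_0$ the right side is less than $\sqrt{n_1}$, so it bounds $\sqrt{\fat_\gamma}$ itself.

Apply (A5) to the rows of any $T$ columns. For $\gamma\le\gamma_0$, use the fact that at most $T$ coordinates can be shattered. We get
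\[
\Rc_T\le C\sqrt T+CT\Big(\gamma_0+\frac\alpha{c_1}\int_\alpha^1\frac{d\gamma}\gamma\Big)\le CT\alpha\ell.
\]
Since $\alpha\ell\le2\sqrt\alpha$, this implies $\alpha\ge c(\Rc_T/T)^2$, and hence $\ell\le C\log(eT/\Rc_T)$. Substituting this into the last display proves the theorem.\hfill$\square$

\section{Proof for Section~\ref{sec:menu}}

\subsection{Proof of Theorem~\ref{thm:menu}}

Index the error vector and the independent variables $\xi_{jk}$ by pairs $(j,k)$. In the proof of Lemma~\ref{lem:convex}, $g_j$ becomes a convex function on $\R^K$. As before, $g_j(0)\le\Psi(y)$. Applying Jensen's inequality in the other $K-1$ coordinates, and then the same differentiation, gives
\[
g_j(e_k)\le\E\,g_j\Big(e_k+\sum_{l\ne k}\xi_{jl}e_l\Big)=\Psi(y)+\partial_{jk}\Psi(y).
\]
Averaging with weights $1-\sum_kh_{jk}$ and $h_{jk}$ completes the induction. Lemmas~\ref{lem:convex} and~\ref{lem:mult} therefore hold, with at most $KT$ vectors.

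The proof of Proposition~\ref{prop:master} is unchanged once $v_j$ is defined as $\sum_kx_{jk}^*a_{jk}$ and $r_jx_j^*$ is replaced by $\sum_kr_{jk}x_{jk}^*$.

For Theorem~\ref{thm:general}, each $v_j$ lies in the convex hull of $\A\cup\{0\}$. A Rademacher average is convex in each of its vectors, so $\Delta_t\le2\Rc_t$ still holds. Lemmas~\ref{lem:growth} and~\ref{lem:mult} give $\Lambda\le4\sqrt2\,\Rc_{KT}$.

For Theorem~\ref{thm:pack}, note that
\[
(v_j(i)-v_j(i'))^2\le\sum_kx_{jk}^*\,(a_{jk}(i)-a_{jk}(i'))^2.
\]
A net for the rows under the weights $\mu_jx^*_{jk}$, whose total is at most one, is thus a net in $L_2(\mu)$ for the functions $j\mapsto v_j(i)$. These functions again form a small family, and the bound on $\Delta_t$ is unchanged. In the bound on $\Lambda$, the total conditional variance is still at most $B$. Carry out the net and residual estimates on the at most $KT$ columns, at scale $(B/(KT))^2$. This gives $\Lambda\le C\sqrt{BV\log(eKT/B)}$ whenever $V\log(eKT/B)\le B$, and the claim is trivial otherwise.\hfill$\square$

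\end{document}
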